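# Screened semi-parametric regression estimation of the tail index of causal linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_i=\xi_i+\sum_{j\ge1}a_j\xi_{i-j}$, where the innovations are i.i.d. with tails $C_\pm x^{-\alpha}+O(x^{-\alpha-\beta})$. Assume that the series converges and that $\sum_j\sup_{l\ge j}|a_l|^\alpha<\infty$; the filter may be unknown, non-invertible and of long memory. We estimate $\alpha$ by semi-parametric regression on a smoothed empirical characteristic function, after discarding observations that follow too closely on a large one. For all $\alpha,\beta>0$, with suitable bandwidth and degree, the estimator has the Gaussian limit it would have on the unobserved innovations. It attains the i.i.d. minimax rate $n^{-\beta/(2\beta+\alpha)}$ when $\beta/\alpha$ is known, and a fully data-driven version attains the optimal adaptive rate $(\log\log n/n)^{\beta/(2\beta+\alpha)}$. The rate and normality theorems of Jia, Taufer and Dickson (2018) require independence and $\alpha<2$, and their rate stops improving at $\alpha+\beta=2$. For their simple estimator, with independent data and $0<\alpha<2$, we also prove asymptotic normality around a deterministic centring under regular variation alone, and correct the limit variance.

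**MSC 2020 subject classifications:** Primary 62G32; secondary 62M10, 62G20.

**Keywords and phrases:** Tail index, empirical characteristic function, long memory, declustering, adaptive estimation.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations from the model

$$X_i=\xi_i+R_i,\qquad R_i=\sum_{j\ge1}a_{ij}\,\xi_{i-j}+Z_i. \tag{1}$$

The $\xi_l$, $l\in\mathbb Z$, are independent copies of a variable $\xi$ whose tail sum $H(x)=P(|\xi|>x)$ is regularly varying with index $-\alpha$, written $H\in RV_{-\alpha}$. The $a_{ij}$ are unknown constants, and $(Z_i)$ is a light-tailed disturbance independent of $(\xi_l)$. The target is the tail index $\alpha$. A random sample corresponds to $R\equiv0$.

For a random sample, Jia, Taufer and Dickson [15], building on Welsh [22], estimate $\alpha$ by a regression on the real part of the empirical characteristic function (ERCF) near the origin. Their Theorems 2.4–2.6 assume $0<\alpha<2$ and

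$$H(x)=Cx^{-\alpha}[1+Dx^{-\beta}+o(x^{-\beta})]. \tag{2}$$

They state asymptotic normality and an error bound which is at best of order $n^{-(\theta-\alpha)/(2\theta-\alpha)}$, where $\theta=\min(\alpha+\beta,2)$. A semi-parametric version with a smooth component is also proposed there, without a limit theory.

Here we analyze a semi-parametric regression of this kind. Under a second-order bound on each tail and a summability condition on the filter, we cover every $\alpha>0$, replace $\theta$ by $\alpha+\beta$, and remove independence. The first step is a screening rule, which keeps almost all observations and ensures that $|R_i|\le n^{o(1)}$ for those it keeps. The remaining dependence then enters the regression, up to a negligible error, as a polynomial with random coefficients. The smooth component absorbs this polynomial, so the filter is never estimated.

For independent data, Hall and Welsh [11] established the optimal rate $n^{-\beta/(2\beta+\alpha)}$. Carpentier and Kim [5] showed that adaptation to $\beta$ replaces $n$ by $n/\log\log n$; see also Boucheron and Thomas [4]. The Hill estimator is asymptotically normal under weak dependence conditions on the extremes [14, 12], with a variance that in general reflects the dependence. The i.i.d. limit has been recovered from the residuals of a fitted parametric model by Resnick and Stărică [20] for autoregressions and by Ling and Peng [17] for ARMA models. Hill [13] treats more general parametric filters under mixing.

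For long memory linear processes, Beran, Das and Schell [2] consider symmetric stable innovations with $1<\alpha<2$. The closest work is that of Scheffel, Oesting and Stupfler [21], who study the Hill estimator for $a_j\sim cj^{d-1}$, smooth symmetric innovations, $\alpha>1$ and thresholds of restricted growth. Their normalization depends on $d$, and their limit is non-Gaussian stable when $\alpha<2$. We know of no earlier estimator shown to attain the i.i.d. minimax rate for an unknown nonparametric long memory filter.

Several ingredients are borrowed. Declustering is standard in extreme value analysis [7], and windows that grow with the size of an event were used by Gardner and Knopoff [9]. Flat-top kernels are due to Politis and Romano [19]. Polynomial terms were added to the log-periodogram regression by Andrews and Guggenberger [1]. Our bandwidth rule is the form of Lepski's method [16] given by Goldenshluger and Nemirovski [10].

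Section 2 introduces the screening rule and treats the simple estimator of [15]. Section 3 contains the main results. Examples and conclusions are in Sections 4 and 5, and proofs in Section 6.

## 2. A simple regression estimator

### 2.1. Estimation strategy

Let $A\ge1$ be a constant. The second-order condition, needed from Section 3 on, is as follows.

**(A1)** There are $\alpha,\beta\in[1/A,A]$ and $C_\pm\ge0$, with $C=C_++C_-\ge1/A$, such that
$$|P(\pm\xi>x)-C_\pm x^{-\alpha}|\le Ax^{-\alpha-\beta},\qquad x\ge1.$$

The dependence is restricted by the next condition.

**(A2)** For some $p\in[1/A,A]$ and all $i\ge1$:

- (i) $H(x)\le Ax^{-p}$ for $x>0$, and $|a_{ij}|\le\bar a_j$, where $(\bar a_j)$ is non-increasing and $\sum_j\bar a_j^{\,p}\le A$;
- (ii) $Y_i=\sum_ja_{ij}\xi_{i-j}$ converges a.s., $P(|Y_i|\le A)\ge1/2$, and $\sum_jE\min(a_{ij}^2\xi^2,1)\le A$;
- (iii) $E\exp(|Z_i|^{1/A})\le A$.

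No estimator below uses $A$ or $p$.

**Remark 2.1.** Suppose $a_{ij}=a_j$. Then (ii) holds for some $A$ as soon as the series converges a.s. Indeed, the three-series theorem gives $\sum_jE\min(a_j^2(\xi-\xi')^2,1)<\infty$ for an independent copy $\xi'$. This forces $\sum_ja_j^2<\infty$, and the weak symmetrization inequality gives the claim.

Under (A1), convergence also forces $\sum_j|a_j|^\alpha<\infty$, by the Borel–Cantelli lemma. So if $|a_j|$ is monotone or regularly varying, (i) and (ii) with $p=\alpha$ ask only that the process exist.

We now define the screening rule. For $n\ge16$ put

$$\ell=\log\log n,\qquad v=n^{1/\ell},\qquad V=v^2,$$

and for $b\ge0$ let

$$w_i(b)=\mathbf 1\{|X_l|\le v\,(i-l)^b\ \text{ for all }1\le l<i\}. \tag{3}$$

A large observation thus excludes a stretch of its successors, whose length increases with its size. Let $\hat b$ be the smallest $b\in\{0,\frac1{2\ell},\frac2{2\ell},\dots\}$ for which at most $n/\log n$ of the $w_i(b)$ vanish, and set $w_i=w_i(\hat b)$. If there is no such $b$, set all $w_i=1$. The screened ERCF is

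$$U_n(t)=\frac1N\sum_{i=1}^nw_i\cos(tX_i),\qquad N=\sum_{i=1}^nw_i.$$

As in [15], take $t_j=j/\sqrt n$ for $1\le j\le m=\lfloor n^\delta\rfloor$, and $z_j=\log t_j$. The least squares slope is

$$\hat\alpha=\sum_{j=1}^mc_j\log[1-U_n(t_j)],\qquad c_j=\frac{z_j-\bar z}{\sum_l(z_l-\bar z)^2}. \tag{4}$$

Throughout, an estimator is set to zero when its defining formula is undefined.

### 2.2. Properties of $\hat\alpha$

Let $u(t)=1-E\cos(t\xi)$ and $\alpha_n=\sum_jc_j\log u(t_j)$. Define

$$\sigma_\alpha^2=2A_\alpha\int_0^1\varphi(y)\,dy+\frac{2(1-\alpha)}{(2-\alpha)^2}\int_0^1\varphi(y)\log y\,dy, \tag{5}$$

where

$$A_\alpha=\frac1{2-\alpha}-\frac2{(2-\alpha)^2}+\frac2{(2-\alpha)^3},\qquad \varphi(y)=\frac{2+2y^\alpha-(1+y)^\alpha-(1-y)^\alpha}{2y^\alpha}.$$

**Theorem 2.2.** *Let $H\in RV_{-\alpha}$ with $0<\alpha<2$. Assume one of the following:*

*a) $R\equiv0$ and $0<\delta<1/2$;*

*b) (A2) holds and $0<\delta<\frac12-\frac1{3-|\alpha-1|}$.*

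*Then $\alpha_n\to\alpha$, $\sigma_\alpha^2>0$, and*

$$\sqrt{nu(t_m)}\,(\hat\alpha-\alpha_n)\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2).$$

*In case a) this also holds without screening, that is, with all $w_i=1$.*

Case a) gives the normality in Theorem 2.6 of [15] without condition (2). We centre at $\alpha_n$ rather than at $E(\hat\alpha)$, since formula (4) can be undefined with positive probability.

**Remark 2.3.** In our normalization, the variance constant in [15, (15) and (44)] is the first term of (5). The second term is non-zero unless $\alpha=1$, because $\varphi>0$. It is lost in [15, (38)–(39)], where averages of $\log j$ over $j<i$ are replaced by $\log(i-1)$, although the difference does not tend to zero.

## 3. Bias reduction and choice of the bandwidth

The restrictions $\alpha<2$ and $\theta\le2$ both come from the quadratic term of $1-\cos x$, which smoothing can remove. Fix an even $C^\infty$ function $K$ that is non-decreasing on $[0,\infty)$, vanishes exactly on $[-1,1]$, and equals one outside $(-2,2)$. Then $1-K(x)=\int\cos(sx)\omega(s)\,ds$ for a Schwartz function $\omega$ with $\int\omega=1$. Put

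$$S(t)=N\int[1-U_n(ts)]\,\omega(s)\,ds=\sum_{i=1}^nw_iK(tX_i).$$

Fix a degree $q\ge0$ and points $1=s_0<\dots<s_m$ with $m\ge q+1$. For a bandwidth $h$, put $t_j=hs_j$ and fit by least squares

$$\log S(t_j)\sim\alpha\log t_j+\gamma_0+\gamma_1t_j+\dots+\gamma_qt_j^q,\qquad 0\le j\le m. \tag{6}$$

This is model (19) of [15], with a screened and smoothed response and a polynomial smooth component.

By Rolle's theorem, $\log s$ agrees with a polynomial of degree at most $q$ at no more than $q+1$ points. The fitted coefficient of $\log t$ is therefore well defined. It has the form $\tilde\alpha=\sum_jc_j\log S(t_j)$, with new weights $c_j$ that do not depend on $h$ and satisfy

$$\sum_jc_j\log s_j=1,\qquad \sum_jc_js_j^{\,l}=0\quad(0\le l\le q). \tag{7}$$

Let $g(t)=EK(t\xi)$ and $\mu_\alpha=\int_1^2K'(z)z^{-\alpha}dz$, and define

$$\alpha_h=\sum_jc_j\log g(t_j),\qquad \Psi_h(x)=\sum_jc_j\frac{K(t_jx)}{g(t_j)},$$

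$$\tau^2=\frac{\alpha}{\mu_\alpha^2}\int_0^\infty\Big(\sum_jc_js_j^{-\alpha}K(s_jz)\Big)^2\frac{dz}{z^{\alpha+1}},\qquad \hat\sigma^2=\sum_{i=1}^nw_i\Big(\sum_jc_j\frac{K(t_jX_i)}{S(t_j)}\Big)^2.$$

**Theorem 3.1.** *Assume (A1), (A2) and $q+1>\beta$. Let $nh^\alpha\to\infty$ and $nh^{\alpha+2\beta}=O(1)$. Then $\alpha_h-\alpha=O(h^\beta)$ and*

$$\tilde\alpha=\alpha_h+\frac1n\sum_{i=1}^n\Psi_h(\xi_i)+o_p\big((nh^\alpha)^{-1/2}\big). \tag{8}$$

*Moreover $\tau^2>0$,*

$$\sqrt{Cnh^\alpha}\,(\tilde\alpha-\alpha_h)\xrightarrow{d}\mathcal N(0,\tau^2),\qquad \frac{\tilde\alpha-\alpha_h}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

*If $nh^{\alpha+2\beta}\to0$, then $\alpha_h$ may be replaced by $\alpha$.*

The leading terms of (8) involve neither the filter nor the disturbance. In particular, the standard error $\hat\sigma$ needs no correction for serial dependence. If (2) also holds, inserting it in $g(t)=\int_1^2K'(z)H(z/t)\,dz$ gives

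$$\alpha_h-\alpha=D\,\frac{\mu_{\alpha+\beta}}{\mu_\alpha}\Big(\sum_jc_js_j^\beta\Big)h^\beta+o(h^\beta).$$

Both $h$ and $q$ can be chosen from the data.

**ALGORITHM 1**

1. Compute the weights $w_i$. Call $h\in\{2^{-1},2^{-2},\dots\}$ admissible if $S(h)\ge\log^2n$.
2. For each admissible $h$:
   - a. Fit (6) with $q=\lceil\log n/\log(1/h)\rceil$, $m=q+1$ and $s_j=2^j$, obtaining $\tilde\alpha(h)$.
   - b. Let $I(h)$ be the closed interval with centre $\tilde\alpha(h)$ and radius $L(h)=5\sum_j|c_j|\sqrt{\ell/S(h)}$.
3. Find the largest admissible $h$ for which the intervals $I(h')$, over admissible $h'\le h$, have a common point. Return the midpoint $\alpha^*$ of their intersection.

If $\rho=\beta/\alpha$ is known, Step 3 can be replaced by taking $h_\rho$, the smallest admissible $h$ with $S(h)\ge n^{2\rho/(2\rho+1)}$.

Let $\mathcal M(A)$ be the class of models (1), each with a pair $(\alpha,\beta)$, that satisfy (A1) and (A2). Let $\mathcal M_\rho(A)$ be the subclass with $\beta=\rho\alpha$.

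**Theorem 3.2.** *Let $A\ge1$.*

*a) For each $\rho>0$,*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal M_\rho(A)}P\big(|\tilde\alpha(h_\rho)-\alpha|>x\,n^{-\beta/(2\beta+\alpha)}\big)=0.$$

*b) There is a constant $B$, depending only on $A$ and $K$, such that*
$$\lim_{n\to\infty}\sup_{\mathcal M(A)}P\big(|\alpha^*-\alpha|>B\,(\ell/n)^{\beta/(2\beta+\alpha)}\big)=0.$$

These rates cannot be improved over the stated classes, even if the data are known to be independent. The following bounds are essentially those of [11] and [5]; we include a short proof for our classes.

**Proposition 3.3.** *Let $A\ge4$ and $2/A\le\rho\le A/2$. There is $x>0$ such that, for every sequence of estimators $T_n$,*

$$\liminf_n\sup_{\mathcal M_\rho(A),\,R\equiv0}P\big(|T_n-\alpha|\ge x\,n^{-\beta/(2\beta+\alpha)}\big)\ge\tfrac14,$$

$$\liminf_n\sup_{\mathcal M(A),\,R\equiv0}P\big(|T_n-\alpha|>\tfrac15(\ell/n)^{\beta/(2\beta+\alpha)}\big)\ge\tfrac12.$$

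**Remark 3.4.** When $R\equiv0$, the proofs of Theorems 3.1 and 3.2 use (A1) only through $H(x)=Cx^{-\alpha}+O(x^{-\alpha-\beta})$. They therefore cover every distribution satisfying (2).

## 4. Examples of application

### 4.1. Independent samples

Symmetric stable laws with $\alpha<2$ and Fréchet laws satisfy (A1) with $\beta=\alpha$, so Theorem 3.2 a) gives the rate $n^{-1/3}$. For $1<\alpha<2$ the bound of [15] is $n^{-(2-\alpha)/(4-\alpha)}$, which is $n^{-1/21}$ at $\alpha=1.9$. Student's law with any number $\alpha>0$ of degrees of freedom has $\beta=2$, and the rate is $n^{-2/(4+\alpha)}$.

### 4.2. Long memory and non-invertible filters

Let the innovations be centred and satisfy (A1) with $\alpha>1$. Let $a_j\sim cj^{d-1}$ with $0<d<1-1/\min(\alpha,2)$, as in [21]. The series converges, so Remark 2.1 applies. For every such $d$, the rate and the Gaussian limit in Theorem 3.1 are those of independent data. No density or symmetry is needed.

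Under (A1), the same conclusion holds for the non-invertible model $X_i=\xi_i+2\xi_{i-1}$. It also persists when a bounded trend, or an independent stationary Gaussian sequence with arbitrary correlations, is added.

## 5. Conclusions

Under (A1) and (A2), an unknown causal filter does not change the minimax or the adaptive rate for the tail index. After screening, it does not change the limit law of the semi-parametric regression estimator either.

Causality is essential to the proof. The results concern convergence in probability and in law, and optimality refers to rates over a class, not to constants or to individual filters. The numerical constants in the procedure were chosen for the proofs, and we make no claim about finite-sample performance.

## 6. Proofs

We begin with three lemmas. Throughout, $n$ is large. In the lemmas and in the proof of Theorem 3.2, implied constants and $o(1)$ terms are non-random and uniform over models with a given $A$. Note that $V=n^{o(1)}$, while $v$ grows faster than every power of $\log n$.

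**Lemma 6.1.** *Under (A2) there is an event $\Omega_n$, with $P(\Omega_n)=1-o(1)$, on which $\hat b$ exists, $\hat b\le1/p$, and $|R_i|\le V$ whenever $w_i=1$.*

*Proof.* Put $\lambda=\log^2n$, $Y_{il}=a_{i,i-l}\xi_l$ for $l<i$, and $Y_i^*=\sup_{l<i}|Y_{il}|$. By (A2)(i),

$$P(Y_i^*>x)\le A^2x^{-p},\qquad \bar a_j\le(A/j)^{1/p}. \tag{9}$$

*Step 1: each sum is controlled by its largest term.* For $y\ge\sqrt v$ let $T_i(y)=\sum_{l<i}Y_{il}\mathbf 1\{|Y_{il}|\le y\}$. This series converges a.s., since it differs from $Y_i$ in finitely many terms. Its terms are independent and bounded by $y$, and their variances sum to at most $Ay^2$. Hence the centred series converges a.s. and in $L^2$, and the series of means converges.

By (A2)(ii) and (9), $P(|T_i(y)|\le A)>1/4$. Chebyshev's inequality gives $P(|T_i(y)-ET_i(y)|>2\sqrt A\,y)\le1/4$. Together these imply $|ET_i(y)|\le3Ay$. Bernstein's inequality, applied to partial sums, now yields

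$$P(|T_i(y)|>\lambda y)\le2e^{-\lambda/4}.$$

Take a union bound over $i\le n$ and $y=2^s\sqrt v$, $0\le s\le n$. With probability $1-o(1)$ we also have $\max_{i\le n}Y_i^*\le2^n\sqrt v$ and $\max_{i\le n}|Z_i|\le\sqrt v$. At the smallest level $y\ge Y_i^*$ we have $T_i(y)=Y_i$. So the event

$$E_1=\{|R_i|\le3\lambda\max(Y_i^*,\sqrt v)\text{ for all }1\le i\le n\}$$

has probability $1-o(1)$.

*Step 2: two further events.* Let $E_2$ be the event that $|Y_{il}|\le v$ for all $i\ge1$ and $l\le0$. Since $(\bar a_j)$ is non-increasing,

$$P(E_2^c)\le\sum_{l\le0}P(\bar a_{1-l}|\xi|>v)\le A^2v^{-p}.$$

Put $J=\lceil3\ell/p\rceil$. Let $E_3$ be the event that, for each $i\le n$, fewer than $J$ indices $l\in[1,i-1]$ satisfy $|\xi_l|>v(i-l)^{1/p}$. By independence,

$$P(E_3^c)\le n\,[Av^{-p}(1+\log n)]^J\le nv^{-pJ/2}\le n^{-1/2}.$$

*Step 3: a large innovation can be hidden only by an earlier one.* Work on $E_1\cap E_2\cap E_3$, and suppose that $w_i(1/p)=1$ but $|R_i|>V$. Put

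$$Q=6\lambda(2A)^{1/p},\qquad V_s=VQ^{-s},\qquad d(l)=\max(1,i-l)^{1/p}.$$

Since $Q^J=\exp(O(\ell^2))\le v$, we have $V_s\ge v$ for $s\le J$. We construct $i=l_0>l_1>\dots>l_J\ge1$ such that

$$|R_{l_s}|>V_sd(l_s)\quad(s\ge0),\qquad |\xi_{l_s}|>2V_sd(l_s)\quad(s\ge1).$$

Suppose $l=l_s$ has been found and $s<J$. Then $V_sd(l)/(3\lambda)\ge v$. By $E_1$ there is $l'<l$ with $|Y_{ll'}|>V_sd(l)/(3\lambda)$, and $E_2$ forces $l'\ge1$. Using (9) and $i-l'\le2\max(1,i-l)(l-l')$, we get

$$|\xi_{l'}|>\frac{V_sd(l)}{3\lambda}\Big(\frac{l-l'}A\Big)^{1/p}\ge2V_{s+1}d(l').$$

On the other hand, $w_i(1/p)=1$ gives $|X_{l'}|\le vd(l')\le V_{s+1}d(l')$. Hence $|R_{l'}|>V_{s+1}d(l')$, and we may take $l_{s+1}=l'$.

The indices $l_1,\dots,l_J$ contradict $E_3$. Since $w_i(b)$ is non-decreasing in $b$, it follows that $|R_i|\le V$ whenever $w_i(b)=1$ for some $b\le1/p$.

*Step 4: few observations are discarded.* On $E_1$ we have $|X_l|\le4\lambda\max(|\xi_l|,Y_l^*,\sqrt v)$. Thus $P(E_1,|X_l|>x)\lesssim(\lambda/x)^p$ for $x\ge v$. Let $b_*$ be the largest grid point not exceeding $1/p$. For $j\le n$ we have $j^{-pb_*}\le v^{p/2}/j$, so

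$$E\Big[\mathbf 1_{E_1}\sum_i(1-w_i(b_*))\Big]\lesssim n\lambda^pv^{-p/2}\log n=o(n/\log n).$$

By Markov's inequality, $\hat b$ exists and is at most $b_*$ with probability $1-o(1)$. Intersect this event with $E_1\cap E_2\cap E_3$ to obtain $\Omega_n$. $\square$

For a bounded Borel function $f$, possibly depending on $n$, write $\bar f(r)=Ef(\xi+r)$ and

$$S[f]=\sum_{i=1}^nw_if(X_i),\qquad \bar S[f]=\sum_{i=1}^nw_i\bar f(R_i),\qquad W[f]=\sum_{i=1}^n\big(f(\xi_i)-Ef(\xi)\big).$$

**Lemma 6.2.** *Under (A2),*

$$E\big[\mathbf 1_{\Omega_n}(S[f]-\bar S[f]-W[f])^2\big]\lesssim n\ell\Big\{\sup_{|r|\le V}E\big(f(\xi+r)-f(\xi)\big)^2+\frac{Ef(\xi)^2}{\log n}\Big\}. \tag{10}$$

*If also $0\le f\le1$ and $n\bar f(r)\le\nu$ for $|r|\le V$, then for $x>0$*

$$P\big(\Omega_n,\ |S[f]-\bar S[f]|>x\big)\lesssim\ell\exp\Big(-\frac{x^2}{2\nu+2x}\Big). \tag{11}$$

*Proof.* Let $\mathcal F_i$ be generated by the whole sequence $Z$ and by $\xi_l$, $l\le i$. Then $\xi_i$ is independent of $\mathcal F_{i-1}$.

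Fix one of the $O(\ell)$ grid points $b\le1/p$. Set $w_i'=0$ if $w_i(b)=0$ and $\sum_{l\le i}(1-w_l(b))\le n/\log n$, and set $w_i'=1$ otherwise. Put $R_i'=R_i\mathbf 1\{|R_i|\le V\}$. Both $w_i'$ and $R_i'$ are $\mathcal F_{i-1}$-measurable, and $\sum_i(1-w_i')\le n/\log n$ always holds.

On $\Omega_n\cap\{\hat b=b\}$, the difference $S[f]-\bar S[f]$ equals the martingale sum

$$M_b=\sum_iw_i'\big(f(\xi_i+R_i')-\bar f(R_i')\big).$$

The $i$-th increment of $M_b-W[f]$ is the conditionally centred version of $w_i'f(\xi_i+R_i')-f(\xi_i)$. Its conditional variance is at most

$$\sup_{|r|\le V}E\big(f(\xi+r)-f(\xi)\big)^2+(1-w_i')Ef(\xi)^2.$$

Summing over $i$ and then over $b$ proves (10).

Freedman's inequality [8] states that a martingale sum with increments bounded by one and total conditional variance at most $\nu$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\nu+2x))$. Applying it to each $M_b$ proves (11). $\square$

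Write $\bar S(t)=\bar S[K(t\,\cdot)]$.

**Lemma 6.3.** *Assume (A1) and (A2), and fix $\eta>0$ and $q\ge0$. Uniformly in $0<t\le n^{-\eta}$,*

$$g(t)=C\mu_\alpha t^\alpha\big(1+O(t^\beta)\big),\qquad \sup_{|r|\le V}\Big|\frac{EK(t(\xi+r))}{g(t)}-1\Big|=o(1). \tag{12}$$

*On $\Omega_n$ there is a random polynomial $\Pi$ of degree at most $q$ such that, for all these $t$,*

$$\log\bar S(t)=\log g(t)+\Pi(t)+O\big(t^{\beta+1}V+(tV)^{q+1}\big). \tag{13}$$

*Proof.* Let $K_+(x)=K(x)\mathbf 1\{x>0\}$, so that $K(x)=K_+(x)+K_+(-x)$. By Fubini's theorem,

$$EK(t(\xi+r))=\sum_\pm\int K_+'(z\pm tr)\,P(\pm\xi>z/t)\,dz.$$

For $|r|\le V$ the integrands vanish outside $[1/2,5/2]$. By (A1), the right-hand side equals $t^\alpha G(tr)+e(t,r)$, where

$$G(y)=\int_1^2K'(z)\big[C_+(z-y)^{-\alpha}+C_-(z+y)^{-\alpha}\big]dz$$

and $|e(t,r)|\lesssim t^{\alpha+\beta}$. Since $K_+'$ is Lipschitz, we also have $|e(t,r)-e(t,0)|\lesssim t^{\alpha+\beta+1}V$.

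The function $G$ is analytic in the unit disc, and $G(0)=C\mu_\alpha\ge2^{-\alpha}C$. So there is $y_0>0$, depending only on $A$, such that $|G(y)/G(0)-1|\le|y|/(2y_0)$ for complex $|y|\le y_0$. As $g(t)=t^\alpha G(0)+e(t,0)$, we obtain

$$EK(t(\xi+r))=g(t)\Big\{\frac{G(tr)}{G(0)}+O(t^{\beta+1}V)\Big\},$$

and (12) follows.

On $\Omega_n$, averaging over the retained indices gives

$$\bar S(t)=Ng(t)\{\Gamma(t)+O(t^{\beta+1}V)\},\qquad \Gamma(\zeta)=\frac1N\sum_{i:\,w_i=1}\frac{G(\zeta R_i)}{G(0)}.$$

On the disc $|\zeta|\le y_0/V$, the function $\Gamma$ is analytic and $|\Gamma-1|\le1/2$. Hence $\log\Gamma$ is analytic and bounded by one there. By Cauchy's estimates, $\log\Gamma(t)$ differs from its Taylor polynomial of degree $q$ by at most $2(tV/y_0)^{q+1}$ for $t\le y_0/(2V)$. Adding $\log N$ to that polynomial gives (13). $\square$

When $R\equiv0$ we have $\bar S(t)=Ng(t)$ exactly, $g$ depends only on $H$, and only $r=0$ is needed in Lemma 6.2. This justifies Remark 3.4.

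*Proof of Theorem 2.2.* In case a), (A2) holds for any $p<\alpha$ and a suitable $A$. By Pitman's theorem [18], $u(t)/H(1/t)$ has a positive finite limit as $t\downarrow0$, so $u$ is regularly varying at zero with index $\alpha$.

Write $u_j=u(t_j)$ and $k=nu_m$. Uniformly in $j\le m$ we have $u_j=t_j^\alpha n^{o(1)}$. For fixed $\alpha'\in(\alpha,2)$, Potter's bounds [3, Theorem 1.5.6] give $1/2\le u_m/u_j\le2(m/j)^{\alpha'}$. Stirling's formula and $\sum_j(z_j-\bar z)^2\sim m$ give, uniformly in $j$,

$$mc_j=(1+o(1))\big(1+\log(j/m)+o(1)\big).$$

By dominated convergence,

$$\alpha_n=\sum_jc_j\log(u_j/u_m)\to\alpha\int_0^1(1+\log x)\log x\,dx=\alpha.$$

The same estimates yield

$$\sum_j\frac{|c_j|}{\sqrt{nu_j}}=O(k^{-1/2}),\qquad \sum_j\frac1{nu_j}\le n^{\alpha/2-1+o(1)}m^{(1-\alpha)_+}\to0, \tag{14}$$

$$\sqrt k\sum_j\frac{|c_j|}{nu_j}\le n^{-(2-\alpha)/4+o(1)}m^{\alpha/2-1+(1-\alpha)_+}\to0. \tag{15}$$

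Let $f_j(x)=1-\cos(t_jx)$ and $\varepsilon_j=S[f_j]/(Nu_j)-1$. Then $\hat\alpha-\alpha_n=\sum_jc_j\log(1+\varepsilon_j)$. Decompose $\varepsilon_j=(n/N)(e_j+d_j)+\vartheta_j$, where

$$e_j=\frac{W[f_j]}{nu_j},\qquad d_j=\frac{S[f_j]-\bar S[f_j]-W[f_j]}{nu_j},\qquad \vartheta_j=\frac{\bar S[f_j]}{Nu_j}-1.$$

On $\Omega_n$ we have $1-1/\log n\le N/n\le1$. Since $f_j^2\le2f_j$, we have $Ee_j^2\le2/(nu_j)$. Next,

$$f_j(\xi+r)-f_j(\xi)=\cos(t_j\xi)(1-\cos t_jr)+\sin(t_j\xi)\sin(t_jr). \tag{16}$$

For $|r|\le V$, the second moment of (16) is at most $t_j^4V^4+4t_j^2V^2u_j\le t_m^2n^{o(1)}u_j$. So (10) gives $E[\mathbf 1_{\Omega_n}d_j^2]=o(1/(nu_j))$, uniformly in $j$.

In case a), $\vartheta_j=0$, and without screening also $d_j=0$. In case b), use (16) and $E|\sin(t_j\xi)|\le t_j^{\min(\alpha,1)}n^{o(1)}$. On $\Omega_n$ this gives

$$\max_j|\vartheta_j|\le t_m^{\min(1,2-\alpha)}n^{o(1)}=o(k^{-1/2}).$$

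The last step uses the condition on $\delta$ and the identity $\alpha+2\min(1,2-\alpha)=3-|\alpha-1|$.

In all cases, therefore, $E[\mathbf 1_{\Omega_n}\varepsilon_j^2]\lesssim1/(nu_j)$. By (14), $\max_j|\varepsilon_j|\le1/2$ with probability tending to one. By (15), $\sum_j|c_j|\varepsilon_j^2=o_p(k^{-1/2})$. Expanding the logarithms, and using (14) for the $d_j$ and $\sum_j|c_j|=O(1)$ for the $\vartheta_j$, we obtain

$$\hat\alpha-\alpha_n=\frac1n\sum_i\Psi(\xi_i)+o_p(k^{-1/2}),\qquad \Psi=\sum_j\frac{c_jf_j}{u_j}.$$

The variables $\sqrt k\,\Psi(\xi_i)/n$ are independent and centred. By (15) they are uniformly $o(1)$, so Lindeberg's condition holds. Their total variance is $u_mE\Psi(\xi)^2$, and

$$Ef_j(\xi)f_l(\xi)=u_j+u_l-\tfrac12u(t_j+t_l)-\tfrac12u(|t_j-t_l|)\in[0,2\sqrt{u_ju_l}\,].$$

Potter's bounds then justify dominated convergence, and the variance tends to

$$\int_0^1\!\!\int_0^1(1+\log x)(1+\log y)\,\frac{x^\alpha+y^\alpha-\frac12(x+y)^\alpha-\frac12|x-y|^\alpha}{(xy)^\alpha}\,dx\,dy. \tag{17}$$

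By symmetry and homogeneity, (17) equals

$$2\int_0^1\varphi(y)\int_0^1x^{1-\alpha}(1+\log x)(1+\log x+\log y)\,dx\,dy,$$

which is (5).

The numerator of the fraction in (17) is a positive multiple of $\int_0^\infty(1-\cos xz)(1-\cos yz)z^{-\alpha-1}dz$. Hence $\varphi>0$, and (17) is a positive multiple of $\int_0^\infty\psi(z)^2z^{-\alpha-1}dz$, where

$$\psi(z)=\int_0^1(1+\log x)x^{-\alpha}(1-\cos xz)\,dx.$$

Since $\psi''(0)=(2-\alpha)/(3-\alpha)^2\ne0$, we have $\sigma_\alpha^2>0$. $\square$

*Proof of Theorem 3.1.* The assumptions give $t_m\le n^{-\eta}$ for some $\eta>0$. By (7) and (12), $\alpha_h-\alpha=O(h^\beta)$. By (7), the random polynomial in (13) cancels. Since $q+1>\beta$ and $V=n^{o(1)}$, on $\Omega_n$ we have

$$\sum_jc_j\log\bar S(t_j)=\alpha_h+o(h^\beta)=\alpha_h+o\big((nh^\alpha)^{-1/2}\big). \tag{18}$$

Let $F$ be a fixed bounded Lipschitz function vanishing near zero, and put $f=F(h\,\cdot)$. For some $z_0>0$ and all $|r|\le V$,

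$$|f(\xi+r)-f(\xi)|\lesssim hV\,\mathbf 1\{|h\xi|>z_0\}.$$

Also $Ef(\xi)^2\lesssim h^\alpha$. Hence (10) gives

$$E\big[\mathbf 1_{\Omega_n}(S[f]-\bar S[f]-W[f])^2\big]=o(nh^\alpha),\qquad EW[f]^2\lesssim nh^\alpha, \tag{19}$$

and $\bar S[f]=nEf(\xi)+o(nh^\alpha)$ on $\Omega_n$.

Taking $F=K(s_j\,\cdot)$ and expanding the logarithm, we find

$$\log S(t_j)=\log\bar S(t_j)+\frac{W[K(t_j\,\cdot)]}{ng(t_j)}+o_p\big((nh^\alpha)^{-1/2}\big).$$

Together with (18) and $\sum_jc_j=0$, this proves (8).

For $F=K(s_j\,\cdot)K(s_l\,\cdot)$ we have

$$EF(h\xi)=\int_0^\infty F'(z)H(z/h)\,dz\sim Ch^\alpha\alpha\int_0^\infty F(z)z^{-\alpha-1}dz.$$

Thus $Ch^\alpha E\Psi_h(\xi)^2\to\tau^2$. If $j$ is the largest index with $c_j\ne0$, the integrand defining $\tau^2$ is positive just to the right of $1/s_j$, so $\tau^2>0$. The centred variables $\sqrt{nh^\alpha}\,\Psi_h(\xi_i)/n$ are uniformly $O((nh^\alpha)^{-1/2})$, and Lindeberg's theorem gives the first limit.

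For the same products $F$, (19) gives $S[f]=nEf(\xi)+o_p(nh^\alpha)$. Also $S(t_j)/(ng(t_j))\to1$ in probability. Expanding the square in $\hat\sigma^2$ shows that $Cnh^\alpha\hat\sigma^2\to\tau^2$ in probability, which gives the second limit. The last assertion follows from $\alpha_h-\alpha=O(h^\beta)$. $\square$

*Proof of Theorem 3.2.* Put $k(t)=nC\mu_\alpha t^\alpha$ and $h_0=n^{-1/(4A)}$. For dyadic $h\le h_0$ the algorithm uses $q\le\lceil4A\rceil$. Only finitely many designs occur, so $\sum_j|c_j|\asymp1$. All the $t_j$ are at most $n^{-1/(5A)}$, and $(hV)^{q+1}\le n^{-1}hV^{q+1}\le n^{-1}$. By Lemma 6.3, on $\Omega_n$,

$$\Big|\sum_jc_j\log\bar S(t_j)-\alpha\Big|\lesssim h^\beta+n^{-1}. \tag{20}$$

There are $O(\log n)$ dyadic $t\le n^{-1/(5A)}$ with $k(t)\ge\log n$. Apply (11) to each, with $\nu=2k(t)$ and $x=3\sqrt{\ell k(t)}\le k(t)$. Each resulting probability is $O(\ell(\log n)^{-3/2})$. So on an event $\Omega_n'\subset\Omega_n$ of probability $1-o(1)$, all these $t$ satisfy

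$$|S(t)-\bar S(t)|\le3\sqrt{\ell k(t)},\qquad S(t)\sim\bar S(t)\sim k(t), \tag{21}$$

uniformly. At the smallest such $t$ we have $S(t)\le2^{A+1}\log n<\log^2n$. Since $S$ is non-decreasing, every admissible $h$ has $k(h)\ge\log n$ on $\Omega_n'$.

a) Put $k_0=n^{2\rho/(2\rho+1)}$. By (21), on $\Omega_n'$ the bandwidth $h_\rho$ belongs to the deterministic set of dyadic $h$ with $k_0/2\le k(h)\le2^{\alpha+1}k_0$. This set has boundedly many elements, each of order $n^{-1/(2\beta+\alpha)}$.

For each of them, (20) is $O(k_0^{-1/2})$. The bounds (19) are uniform over the class and give $E[\mathbf 1_{\Omega_n}(S(t_j)-\bar S(t_j))^2]\lesssim k_0$. By (21), Chebyshev's inequality and a union bound, for large $x$,

$$P\big(|\tilde\alpha(h_\rho)-\alpha|>xk_0^{-1/2}\big)\lesssim x^{-2}+o(1).$$

Since $k_0^{-1/2}=n^{-\beta/(2\beta+\alpha)}$, this proves a).

b) Work on $\Omega_n'$. For admissible $h\le h_0$, (21) gives $|\log(S(t_j)/\bar S(t_j))|\le4\sqrt{\ell/S(h)}$. Therefore

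$$|\tilde\alpha(h)-\alpha|\le\tfrac45L(h)+O(h^\beta+n^{-1}),\qquad L(h)\asymp\sqrt{\ell/(nh^\alpha)}.$$

Let $h_*$ be the largest dyadic number not exceeding $\epsilon(\ell/n)^{1/(2\beta+\alpha)}$. Then $h_*\le h_0$, and $h_*$ is admissible by (21). If $\epsilon$ is small enough, depending only on $A$ and $K$, the $O$-term is at most $L(h)/5$ for all admissible $h\le h_*$.

All the corresponding intervals thus contain $\alpha$, and Step 3 selects a bandwidth at least $h_*$. Both $\alpha^*$ and $\alpha$ then lie in $I(h_*)$, so

$$|\alpha^*-\alpha|\le2L(h_*)\lesssim(\ell/n)^{\beta/(2\beta+\alpha)}.\qquad\square$$

*Proof of Proposition 3.3.* Let $P_0$ have survival function $1/x$ on $[1,\infty)$. For $y>1$ and $\Delta>0$, let $P_{y,\Delta}$ have survival function $1/x$ on $[1,y]$ and $y^\Delta x^{-1-\Delta}$ beyond $y$. With $R\equiv0$, both satisfy (A2) with $p=1$. For $1\le x\le y$ and any $\beta>0$,

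$$0\le y^\Delta x^{-1-\Delta}-x^{-1}\le\Delta y^\Delta x^{-1-\Delta}\log(y/x)\le\frac{\Delta y^{\beta+\Delta}}{\beta}\,x^{-1-\Delta-\beta}. \tag{22}$$

This verifies (A1), with $\alpha=1+\Delta$, for the choices made below.

The likelihood ratio $\Lambda_{y,\Delta}$ with respect to $P_0$ equals $(1+\Delta)(x/y)^{-\Delta}$ for $x>y$, and one otherwise. For $y\le y'$, direct integration gives

$$E_0\Lambda_{y,\Delta}\Lambda_{y',\Delta'}=1+\frac{(y/y')^\Delta\,\Delta\Delta'}{y'(1+\Delta+\Delta')}\le\exp(\Delta\Delta'/y'). \tag{23}$$

For the first bound take $y=n^{1/(2\rho+1)}$ and $\Delta=\min(\frac12,\rho)\,y^{-\rho}$. By (22), both laws belong to $\mathcal M_\rho(A)$. By (23), the $\chi^2$ divergence between their $n$-fold products is at most $e^{1/4}-1$, so the total variation distance is below $1/2$. Under one of the two laws, $T_n$ therefore errs by at least $\Delta/2$ with probability at least $1/4$.

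For the second bound, let $y_1<\dots<y_M$ be the integer powers of $\log n$ lying in $[(n/\ell)^{1/5},(n/\ell)^{1/3}]$, so that $M\asymp\log n/\ell$. Define $\beta_s\in[1,2]$ by $y_s^{2\beta_s+1}=n/\ell$, and put $\Delta_s=y_s^{-\beta_s}/2$. By (22), $P_{y_s,\Delta_s}$ belongs to $\mathcal M(A)$ with $\beta=\beta_s$. We regard $P_0$ as a member with $\beta=3$.

By (23), the $\chi^2$ divergence of the uniform mixture of the $P_{y_s,\Delta_s}^{\otimes n}$ from $P_0^{\otimes n}$ is at most

$$\frac{e^{\ell/4}}M+\exp\Big(\frac{\ell}{4\sqrt{\log n}}\Big)-1\to0.$$

Consider the event $\{|T_n-1|\le\frac15(\ell/n)^{3/7}\}$. Off this event, $T_n$ misses the required accuracy under $P_0$. On it, uniformly in $s$, we have $|T_n-1-\Delta_s|\ge(1-o(1))\Delta_s$, while the accuracy required under $P_{y_s,\Delta_s}$ is $(\frac25+o(1))\Delta_s$. The error probability under $P_0$ and the average error probability under the alternatives thus sum to at least $1-o(1)$. $\square$
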